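# Tight Margin Bounds for Structural Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online classification against ensembles drawn from a union of base families. Mohri and Yang bounded the regret at margin γ by 1/γ times a weighted average of sequential Rademacher complexities. We prove a guarantee in which each member of the ensemble is charged only an offset complexity, at a scale set by its own weight. It implies their bound up to a universal constant, with no hidden logarithmic factors. When the weights decay, it improves the dependence on γ polynomially or exponentially. For every choice of base classes and weights, we also prove a matching lower bound when the classes act on separate features and a bias term is available. The two bounds agree up to universal constants in the regret and in the margin.

## 1 Introduction

An ensemble predicts by a weighted vote of base hypotheses. Hard tasks call for rich base families, but a good vote may place only a small weight on its most complex members. The analysis of DeepBoost [4] exploits this in the batch setting. Mohri and Yang [12] obtained an online counterpart, in which a hypothesis of weight $\alpha_i$ costs $\alpha_i/\gamma$ times the sequential Rademacher complexity of its family.

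Several related questions have since been settled. Online model selection is possible with penalties based on sequential Rademacher complexity [6, 7]. The optimal regret against a class of Littlestone dimension $d$ is $\Theta(\sqrt{dT})$, for binary labels [1] and for arbitrary label spaces [2]. These results leave open how complex an ensemble is, given its families, its weights and its margin. Rademacher bounds are linear in $1/\gamma$, while closure bounds for combinatorial dimensions [5, 8] grow with the number of members.

This paper determines how the complexities of the members add up. In Section 2, we define an offset complexity based on the exponential loss. In Section 3, we prove a margin bound in terms of the sum of these complexities. In Section 4, we show that the same sum gives a lower bound, for arbitrary base classes. Section 5 transfers the guarantee to the batch setting.

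## 2 Notation and preliminaries

Let $\mathcal X$ be any nonempty set, and let $\mathcal H=\bigcup_k\mathcal H_k\subseteq[-1,1]^{\mathcal X}$ be a finite or countable union of nonempty families. Fix $w_k>0$ with $\sum_kw_k\le1$, and put $b_k=1+\log(1/w_k)$. For $p$ families, one may take $b_k=1+\log p$.

An *ensemble* is a function $f=\sum_{i=1}^q\alpha_ih_i$, together with its representation. Here $\boldsymbol\alpha$ lies in the simplex $\Delta_q$ and $h_i\in\mathcal H_{k_i}$. The indices $k_i$ may repeat.

A *strategy* chooses, from the first $t-1$ examples in $\mathcal X\times\{\pm1\}$, a finitely supported distribution $\pi_t$ on $\operatorname{conv}(\mathcal H)$. It does so before seeing $x_t$. We count ties as errors and write
$$M_T=\sum_{t=1}^T\Pr_{f_t\sim\pi_t}[y_tf_t(x_t)\le0],\qquad L_\gamma(f)=\sum_{t=1}^T1_{\{y_tf(x_t)<\gamma\}}.$$
Throughout, $\gamma\in(0,1]$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

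A tree $\mathbf x$ of depth $n$ is a sequence of maps $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})$. In expectations, the $\sigma_t$ are independent uniform signs. We use three standard notions [17] for a class $A\subseteq\mathbb R^{\mathcal X}$.

- The sequential Rademacher complexity is $\mathfrak R_n(A)=\frac1n\sup_{\mathbf x}\mathbb E\sup_{a\in A}\sum_{t\le n}\sigma_ta(x_t)$.
- The covering number $\mathcal N(\epsilon,A,n)$ is the least $N$ such that every $\mathbf x$ admits $N$ real-valued trees with the following property: for each $a\in A$ and each path, one of them satisfies $\max_t|a(x_t)-v_t|\le\epsilon$.
- The dimension $\operatorname{fat}_\delta(A)$ is the largest depth of trees $\mathbf x,\mathbf s$ for which every path $\boldsymbol\sigma$ has an $a\in A$ with $\sigma_t(a(x_t)-s_t)\ge\delta$ for all $t$. We set $\operatorname{fat}_\delta(\emptyset)=-1$.

Joining two shattered trees under a new root gives the *splitting property* [11, 17]: if the values of two subclasses of $A$ at some point are separated by a gap of $2\delta$, they cannot both have dimension $\operatorname{fat}_\delta(A)$, provided this is finite and nonnegative. We also use the change-of-measure inequality
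$$\mathbb E_QX\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X.\tag{1}$$

**Definition 1.** Let $\phi(u)=1-e^{-u}$. The *exponential offset complexity* of $A$ is
$$\mathfrak E_n(A)=\frac1n\sup_{\mathbf x,\mathbf s}\mathbb E\sup_{a\in A}\sum_{t=1}^n\phi\big(\sigma_t(a(x_t)-s_t)\big),$$
where $\mathbf s$ ranges over real-valued trees. We write $\mathfrak E_n(H,\lambda)=\mathfrak E_n([0,\lambda]H)$, where $[0,\lambda]H=\{\theta h:0\le\theta\le\lambda,\ h\in H\}$.

This is an offset Rademacher complexity in the sense of Rakhlin and Sridharan [15], with a particular asymmetric offset.

**Proposition 1.** *Let $H\subseteq[-1,1]^{\mathcal X}$ be nonempty.*

*(a) $\mathfrak E_n(A)\le\mathfrak R_n(A)$, and $0\le\mathfrak E_n(H,\lambda)\le\lambda(\mathfrak R_n(H)+n^{-1/2})$. If $\lambda\le1$, then $\mathfrak E_n(H,\lambda)\ge\lambda\mathfrak R_n(H)-\lambda^2$.*

*(b) $\mathfrak E_n(H,\lambda)\le\mathfrak E_n(H,\kappa\lambda)\le\kappa\,\mathfrak E_n(H,\lambda)$ for $\kappa\ge1$.*

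*(c) For a finite set $\mathcal V$ of real-valued trees and $\epsilon\ge0$,*
$$\mathbb E\max_{\mathbf v\in\mathcal V}\sum_{t\le n}\phi(\sigma_tv_t+\epsilon)\le n\epsilon+2\log|\mathcal V|.$$
*In particular, $\mathfrak E_n(A)\le\epsilon+\frac2n\log\mathcal N(\epsilon,A,n)$.*

*(d) $\mathfrak R_n(H)\le2\sqrt{T/n}\,\mathfrak R_T(H)$ for $n\le T$.*

*Proof.* (a) The first bound follows from $\phi(u)\le u$. For any fixed $h\in H$, replacing $H$ by $[0,1]H$ increases the supremum of the Rademacher sum by at most $|\sum_t\sigma_th(x_t)|$, which has mean at most $\sqrt n$. For the lower bounds, take $\mathbf s=0$, and use the zero function or the inequality $\phi(u)\ge u-u^2$ on $[-1,1]$.

(b) Use inclusion and the concavity inequality $\phi(\kappa u)\le\kappa\phi(u)$.

(c) We have $e^{\phi(u)/2}\le2/(1+e^{-u})$, and the right side averages to one over $\pm u$. Thus $\mathbb E\exp(\frac12\sum_t\phi(\sigma_tv_t))\le1$ for each tree, and Jensen's inequality gives the case $\epsilon=0$. In general, use $\phi(u+\epsilon)\le\epsilon+e^{-\epsilon}\phi(u)$.

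(d) Repeat each node of a depth-$n$ tree $l=\lfloor T/n\rfloor$ times. Move according to the sign of the block sum, breaking ties by the first sign of the block. This sign is uniform and independent of the absolute block sum, whose mean is at least $\sqrt{l/2}$ by Khintchine's inequality. Choosing $h$ as a function of the block signs gives $T\mathfrak R_T\ge\sqrt{l/2}\,n\mathfrak R_n\ge\frac12\sqrt{nT}\,\mathfrak R_n$. □

The next lemma is a form of the known link between regret and martingale tails [16].

**Lemma 1.** *Let each $\mathcal G_k$ be a nonempty class of functions $g:\mathcal Z\times\{\pm1\}\to[-1,1]$. For a tree $\mathbf z$ of depth $n$, put $Z_k=\sup_{g\in\mathcal G_k}\sum_tg(z_t,\sigma_t)$, and let $\bar Z_k=\sup_{\mathbf z}\mathbb EZ_k$. Then, on every tree,*
$$\mathbb E\sup_k\big(Z_k-\bar Z_k-\sqrt{2nb_k}\big)_+\le\sqrt n.$$

*Proof.* Let $Y_t$ be the supremum of $\mathbb E[Z_k\mid\sigma_1,\dots,\sigma_t]$ over all replacements of the tree after round $t$. Then $Y_0=\bar Z_k$ and $Y_n=Z_k$. Given the past, the two values of $Y_t$ differ by at most 2 and average to at most $Y_{t-1}$. Azuma's inequality gives $\Pr[Z_k>\bar Z_k+u\sqrt n]\le e^{-u^2/2}$. Hence the supremum in the statement exceeds $u\sqrt n$ with probability at most $\sum_ke^{-b_k-u^2/2}\le e^{-1-u^2/2}$. Integrate over $u\ge0$. □

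## 3 Theoretical guarantees for structural online learning

We first recall the result to be improved, which does not count ties as errors.

**Theorem 1 (Theorem 2 of [12]).** *For $p$ families, there is a randomized strategy on $\operatorname{conv}(\mathcal H)$ whose expected average error is at most*
$$\frac{L_\gamma(f)}T+\frac6\gamma\sum_{i=1}^q\alpha_i\mathfrak R_T(\mathcal H_{k_i})+\widetilde O\Big(\frac1\gamma\sqrt{\frac{\log p}T}\Big)$$
*for every sequence, every ensemble $f$ and every $\gamma$.*

To state our bound, let $\beta_{k,n}=\min\{1,\sqrt{b_k/n}\}$ and $c_0=10^{-4}$. Define
$$\Psi_n(f,\gamma)=\sum_{i=1}^q\Big[\mathfrak E_n\Big(\mathcal H_{k_i},\frac{\alpha_i}\gamma\Big)+\beta_{k_i,n}\min\Big\{\frac{\alpha_i}\gamma,\beta_{k_i,n}\Big\}\Big],$$
$$D(f,\gamma)=\inf\{n\in\mathbb N,\ n\ge1:\Psi_n(f,\gamma)\le c_0\}.$$
The first term in the brackets pays for learning a member and its weight. The second pays for identifying its family.

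**Theorem 2.** *For every $T$, there is a strategy such that, for every sequence $((x_t,y_t))_{t\le T}$,*
$$\frac{M_T}T\le\inf_{\gamma}\inf_f\left\{\frac{L_\gamma(f)}T+C\sqrt{\frac{D(f,\gamma)}T}\right\}.$$

The following consequence is easier to compare with Theorem 1.

**Corollary 1.** *For the same strategy, every $f$ and $\gamma$, and every $I\subseteq[q]$,*
$$\begin{aligned}\frac{M_T}T\le{}&\frac{L_\gamma(f)}T+\frac C\gamma\sum_{i\notin I}\alpha_i\Big(\mathfrak R_T(\mathcal H_{k_i})+\sqrt{\frac{b_{k_i}}T}\Big)\\&+C\sqrt{\frac1T\sum_{i\in I}\Big(b_{k_i}+\log\mathcal N\big(\tfrac\gamma T,\mathcal H_{k_i},T\big)+\log\frac{2T}\gamma\Big)}.\end{aligned}$$

*Proof.* Write the last two terms as $CX$ and $C\sqrt{Y/T}$, and note that $X^2T+Y\ge1$. Rounding coefficients down to multiples of $1/T$ gives
$$\mathcal N(2/T,[0,1/\gamma]\mathcal H_k,n)\le(2T/\gamma)\,\mathcal N(\gamma/T,\mathcal H_k,T)\qquad(n\le T).$$
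Apply Proposition 1(c) for $i\in I$, and parts (a) and (d) for $i\notin I$. This yields $\Psi_n\le2X\sqrt{T/n}+3Y/n$ for $n\le T$. Take $n=\lceil C'(X^2T+Y)\rceil$ with $C'$ large. Either $n\le T$ and $D\le n$, or $n>T$ and the claim is trivial. □

With $I=\emptyset$, we obtain Theorem 1 for countably many families, without hidden logarithms and with a universal constant in place of 6. Theorem 1 rests on a margin bound of [17] whose journal version [18] carries a further polylogarithmic factor. Our proof uses neither version.

The gain can be far more than logarithmic. Suppose that the families are $\{\pm1\}$-valued, with Littlestone dimension $d\ge\max\{1,\log p\}$. Then $\mathfrak R_T=\Theta(\sqrt{d/T})$ for $T\ge d$ [1], and $\mathcal N\le(T+1)^d$ [3]. The excess term of Theorem 1 is at least of order $\gamma^{-1}\sqrt{d/T}$, whatever the weights.

- If $\alpha_i=O(i^{-a})$ with $a>1$, let $I$ consist of the first $\lceil\gamma^{-2/(2a-1)}\rceil$ indices. The excess becomes $\widetilde O(\gamma^{-1/(2a-1)}\sqrt{d/T})$.
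- If the weights decay geometrically, the excess becomes $O(\sqrt{d\log(2/\gamma)\log(2T/\gamma)/T})$.

For richer families, with $\mathfrak R_n(\mathcal H_k)\asymp n^{-1/r}$ and $r>2$, Proposition 1(a) gives $D=O(\gamma^{-r}+\gamma^{-2}\log p)$. The rate in $T$ is then $T^{-1/2}$ instead of $T^{-1/r}$.

Batch margin bounds that benefit from decaying weights are due to Koltchinskii, Panchenko and Lozano [10]. Mourtada [13] studied the behavior under sums of classes of a related complexity, for Gaussian coding with a fixed design. Our main new ingredients are Lemma 3 below, which handles arbitrarily many sequential classes at the cost of a universal constant, and its converse in Section 4.

### 3.1 Sums of classes

We first turn $\mathfrak E_n$ into a guarantee for individual sequences. For bounded $A$ and bounded $\Lambda:A\to\mathbb R$, define
$$\Gamma_m(\Lambda)=\sup_{\mathbf x,\mathbf s}\mathbb E\sup_{a\in A}\Big[\Lambda(a)+\sum_{t\le m}\phi\big(\sigma_t(a(x_t)-s_t)\big)\Big].$$
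Write $\Lambda^{x,s,\pm}(a)=\Lambda(a)+\phi(\pm(a(x)-s))$. Conditioning on the first sign gives
$$\Gamma_m(\Lambda)=\sup_{x,s}\tfrac12\big[\Gamma_{m-1}(\Lambda^{x,s,+})+\Gamma_{m-1}(\Lambda^{x,s,-})\big].\tag{2}$$

**Lemma 2.** *Let $A$ be finite and nonempty. There is a deterministic forecaster that receives $x_t$, outputs $\mu_t\in\mathbb R$, receives $\xi_t\in\{\pm1\}$, and on every sequence satisfies*
$$\max_{a\in A}\sum_{t=1}^n\phi\big(\xi_t(a(x_t)-\mu_t)\big)\le n\mathfrak E_n(A).$$

*Proof.* Let $\Lambda(a)$ be the sum accumulated before round $t$. The function
$$s\mapsto\Gamma_{n-t}(\Lambda^{x_t,s,+})-\Gamma_{n-t}(\Lambda^{x_t,s,-})$$
is continuous, since $\Gamma_{n-t}$ is 1-Lipschitz in the supremum norm. It is nonnegative at $\min_aa(x_t)$ and nonpositive at $\max_aa(x_t)$. Let $\mu_t$ be a zero. By (2), both values are then at most $\Gamma_{n-t+1}(\Lambda)$. Iterate, starting from $\Gamma_n(0)=n\mathfrak E_n(A)$. □

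**Lemma 3.** *Let $\mathcal F\subseteq\bigcup_{\omega\in\Omega}(A_{\omega,1}+\dots+A_{\omega,q_\omega})$, where $\Omega$ is finite and $\sum_i\mathfrak E_n(A_{\omega,i})\le\epsilon$ for every $\omega$. If $\operatorname{fat}_{1/4}(\mathcal F)\ge n$, then*
$$264\,\epsilon+\frac{\log|\Omega|}n\ge\frac13.$$

As in the algorithm of [12], we run one learner for each class on artificial feedback. Our feedback is random, with a private part and a shared part. The private part controls the individual residuals, and the shared part controls their sum.

*Proof.* Fix shattered trees $\mathbf x,\mathbf s$ of depth $n$. For each path, fix $\omega(\boldsymbol\sigma)$ and a witness $\sum_ia_i^{\boldsymbol\sigma}$ with $a_i^{\boldsymbol\sigma}\in A_{\omega(\boldsymbol\sigma),i}$. Only finitely many functions occur, so we may assume that all the classes are finite.

Define a law $Q$ as follows. Draw $\boldsymbol\sigma$ uniformly, set $\omega=\omega(\boldsymbol\sigma)$, and run the forecaster of Lemma 2 for each $A_{\omega,i}$ along the path. Given the outputs $\mu_{i,t}$ in round $t$, put
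$$r_{i,t}=a_i^{\boldsymbol\sigma}(x_t)-\mu_{i,t},\qquad\tau_{i,t}=\tanh r_{i,t},$$
$$S_t=\sum_i\tau_{i,t},\qquad W_t=\min\{1,S_t^2\}+\sum_i\tau_{i,t}^2.$$
Draw a sign $\zeta_t$ whose mean is $S_t$ clipped to $[-1,1]$, and set $g_t=\zeta_t/3$. Then give the forecasters conditionally independent signs $\xi_{i,t}$ with means
$$m_{i,t}=\frac{g_t+\tau_{i,t}}{1+g_t\tau_{i,t}}.$$

*The residuals are small.* Dropping indices, we have
$$\mathbb E_\xi\,\phi(\xi r)=1-\cosh r+m\sinh r=1-\frac{\sqrt{1-\tau^2}}{1+g\tau}\ge g\tau+\frac{\tau^2}4.$$
The inequality holds because $|g|=1/3$ gives
$$(1+g\tau)(1-g\tau-\tau^2/4)\ge1-\tfrac49\tau^2\ge\sqrt{1-\tau^2}.$$
Sum over $i$ and average over $\zeta_t$. Since the conditional mean of $g_tS_t$ is at least $\frac13\min\{1,S_t^2\}$, the result is at least $W_t/4$. Lemma 2 therefore implies
$$\mathbb E_Q\sum_tW_t\le4n\epsilon.\tag{3}$$

*The forecasters predict the path.* Let $M$ count the rounds in which $\operatorname{sign}(\sum_i\mu_{i,t}-s_t)\ne\sigma_t$, where $\operatorname{sign}(0)=1$. In such a round, shattering gives $|\sum_ir_{i,t}|\ge1/4$. On the other hand, if $W_t<1/64$, then every $|\tau_{i,t}|<1/8$, so $|r_{i,t}-\tau_{i,t}|\le\tau_{i,t}^2$ and $|\sum_ir_{i,t}|<1/8+1/64$. Hence $M\le64\sum_tW_t$, and $\mathbb E_QM\le256n\epsilon$.

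*The feedback carries little information.* Define a second law $P$. Under $P$, the index $\omega$ is uniform on $\Omega$, the $\zeta_t$ are independent uniform signs, and the $\xi_{i,t}$ are conditionally independent with means $g_t$. The path $\boldsymbol\sigma$ is uniform and independent of all these. Each prediction depends only on $\omega$, past feedback and $\sigma_1,\dots,\sigma_{t-1}$. Thus $M$ is binomial with parameters $(n,1/2)$ under $P$.

The relative entropy of a sign with mean $m$ from a sign with mean $g$ is at most their $\chi^2$-divergence, $(m-g)^2/(1-g^2)$. For $\zeta_t$, this equals $\min\{1,S_t^2\}$. For $\xi_{i,t}$, it equals $\tau^2(1-g^2)/(1+g\tau)^2\le2\tau^2$. The chain rule and (3) give $\mathrm{KL}(Q\|P)\le\log|\Omega|+8n\epsilon$. Applying (1) to $-M$ yields
$$264n\epsilon+\log|\Omega|\ge-n\log\frac{1+e^{-1}}2\ge\frac n3.\qquad\square$$

### 3.2 The dimension of a set of ensembles

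We now let the number of members, their families and their weights vary.

**Lemma 4.** *The class $\mathcal F_n=\{f/\gamma:\Psi_n(f,\gamma)\le c_0\}$, where both $f$ and $\gamma$ vary, satisfies $\operatorname{fat}_{1/4}(\mathcal F_n)<n$.*

*Proof.* Write $\beta_k=\beta_{k,n}$. For an element of $\mathcal F_n$, put $\lambda_i=\alpha_i/\gamma$. Call $i$ *light* if $\lambda_i\le\beta_{k_i}$, and *heavy* otherwise.

For light $i$, Proposition 1(a) gives $\lambda_i\mathfrak R_n(\mathcal H_{k_i})\le\mathfrak E_n(\mathcal H_{k_i},\lambda_i)+\lambda_i\beta_{k_i}$. The sum of the light terms thus belongs to the class of finite sums
$$A_0=\Big\{\sum_i\lambda_ih_i:\ \lambda_i\ge0,\ h_i\in\mathcal H_{k_i},\ \sum_i\lambda_i\big(\mathfrak R_n(\mathcal H_{k_i})+\beta_{k_i}\big)\le2c_0\Big\}.$$
Fix a tree and apply Lemma 1 to $Z_k=\sup_{h\in\mathcal H_k}\sum_t\sigma_th(x_t)$. Let $Y$ be the supremum over $k$ in that lemma. Then
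$$Z_k\le n\big(\mathfrak R_n(\mathcal H_k)+\beta_k\big)\big(\sqrt2+Y/\sqrt n\big).$$
This follows from $Z_k\le n$ if $\beta_k=1$, and from $\beta_k=\sqrt{b_k/n}\ge n^{-1/2}$ otherwise. Consequently, $\mathfrak E_n(A_0)\le\mathfrak R_n(A_0)\le2c_0(\sqrt2+1)\le5c_0$.

For an integer $j\ge1$, let $A_{k,j}$ be the union of the classes $[0,\lambda]\mathcal H_k$ with $\mathfrak E_n(\mathcal H_k,\lambda)\le j/n$. The union is nested and a tree has finitely many paths, so $\mathfrak E_n(A_{k,j})\le j/n$.

A heavy term belongs to $A_{k_i,j_i}$, where $j_i=\lfloor n\mathfrak E_n(\mathcal H_{k_i},\lambda_i)\rfloor+1$. It has $\beta_{k_i}^2\le c_0<1$, and so $\beta_{k_i}^2=b_{k_i}/n$. Since $b_k\ge1$,
$$\sum_{i\text{ heavy}}(j_i+b_{k_i})\le2c_0n.\tag{4}$$

Let $\Omega$ be the set of all finite sequences of pairs $(k_i,j_i)$ satisfying (4). We have $\sum_{k,j}e^{-j-b_k}<1/2$, so summing over lengths gives $|\Omega|\le2e^{2c_0n}$. If $c_0n<1$, then $\Omega$ contains only the empty sequence. In either case, $\log|\Omega|\le3c_0n$.

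Thus $\mathcal F_n$ is contained in the union over $\Omega$ of the sums $A_0+\sum_iA_{k_i,j_i}$. In each sum, the complexities total at most $7c_0$. Since $264\cdot7c_0+3c_0<1/3$, Lemma 3 proves the claim. □

### 3.3 From dimension to a strategy

For $z=(x,y)\in\mathcal Z=\mathcal X\times\{\pm1\}$, write $F(z)=yF(x)$. Regarding a class as a class on $\mathcal Z$ preserves its dimension: at nodes with $y=-1$, negate the threshold and exchange the subtrees. For $a\in\mathbb R$, put
$$\chi_a(F,z,\sigma)=1_{\{\sigma(F(z)-a)\ge1/4\}}-\tfrac12.$$

We claim no novelty for the next estimate, which can be derived from the theorem of Ashkezari and Ben-David [2]. Its batch analogue is in [19]. For completeness, we give a proof that follows the fractional chaining of [1, 2].

**Lemma 5.** *If $\operatorname{fat}_{1/4}(\mathcal F)\le d$ with $d\ge1$, then for every $a$ and every tree $\mathbf z$ of depth $m$,*
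$$\mathbb E\sup_{F\in\mathcal F}\sum_{t\le m}\chi_a(F,z_t,\sigma_t)\le C\sqrt{dm}.$$

*Proof.* We may assume $d\le m/2$. Choose a maximizer $F^{\boldsymbol\sigma}$ on each path, let $G$ be the set of rounds where its indicator is one, and put $g=\mathbb E|G|$. We must bound $g-m/2$.

Consider a predictor that maintains a class $V$, initially $\mathcal F$. It predicts the sign $v$ for which $V_v=\{F\in V:v(F(z_t)-a)\ge1/4\}$ has the larger dimension, with ties resolved as $+1$. It then reads a bit, and replaces $V$ by $V_{\sigma_t}$ if the bit is one.

For $0\le j\le J=\lfloor\log_2(m/d)\rfloor$, run a copy whose bit is one with probability $\rho_j=2^jd/m$ after each of its errors in $G$, and is zero otherwise. The copies are independent given $\boldsymbol\sigma$. Each update retains $F^{\boldsymbol\sigma}$ and, by the splitting property, lowers the dimension. Hence the expected number $e_j$ of errors in $G$ satisfies $\rho_je_j\le d$, that is, $e_j\le2^{-j}m$.

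As a reference law, take independent Bernoulli$(\rho_0)$ bits, independent of $\boldsymbol\sigma$. The relative entropy of copy $j$ from this law is at most
$$\rho_je_j\log(\rho_j/\rho_0)-m\log(1-\rho_0)\le(j+2)d.$$

Let copy $-1$ always predict $+1$. Let $g_j$ be the expected number of correct predictions of copy $j$, so that $g_{-1}=m/2$, and put $u_j=g_j-g_{j-1}$. Let $N_j$ count the disagreements between copies $j$ and $j-1$. Each disagreement is an error in $G$ or a correct prediction outside $G$ for one of the two. Copy $j$ makes $g_j-g+e_j$ correct predictions outside $G$ on average. Therefore, if $g_{j-1}\le g$,
$$\mathbb EN_j\le2(e_j+e_{j-1})+g_j+g_{j-1}-2g\le6\cdot2^{-j}m+u_j.$$

Let $X_j$ be the number of correct predictions of copy $j$ minus that of copy $j-1$. Under the reference law, $\mathbb E\exp(\theta X_j-\theta^2N_j/2)\le1$. By (1),
$$u_j\le\tfrac\theta2\,\mathbb EN_j+2(j+2)d/\theta.$$
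Taking $\theta=\sqrt{\rho_j}\le1$ shows that $u_j\le(4j+14)2^{-j/2}\sqrt{dm}$ whenever $g_{j-1}\le g$. Sum these bounds up to the first $j$ with $g_j\ge g$. If there is none, sum up to $J$ and use $g\le g_J+e_J\le g_J+2d$. □

It remains to construct distributions on $\operatorname{conv}(\mathcal H)$. We use a relaxation in the sense of [14]. The passage from finite to arbitrary domains is in the spirit of the minimax theorems of [5, 9].

*Proof of Theorem 2.* Ensembles with $D>T$ may be ignored. Let $\mathcal F=\bigcup_{n\le T}\mathcal F_n$, which we may assume is nonempty, and let $n(F)$ be the least $n$ with $F\in\mathcal F_n$. Combine Lemmas 4 and 5 with Lemma 1, using the weights $2^{-n}$. For a universal $C_1$, every $a$, and every tree of any depth $m$, we obtain
$$\mathbb E\sup_{F\in\mathcal F}\Big[\sum_{t\le m}\chi_a(F,z_t,\sigma_t)-C_1\sqrt{n(F)m}\Big]\le0.\tag{5}$$

*The potential.* Put $\psi(F,z,z')=1_{\{F(z')<1/2\}}-1_{\{F(z)<1\}}$. Given the examples $z_1,\dots,z_t$, define
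$$\Phi_t=\sup_{\mathbf u^+,\mathbf u^-}\mathbb E\sup_{F\in\mathcal F}\Big[\sum_{l=1}^{T-t}\psi(F,u_l^{\sigma_l},u_l^{-\sigma_l})-\sum_{l=1}^t1_{\{F(z_l)<1\}}-2C_1\sqrt{n(F)T}\Big],$$
where $\mathbf u^\pm$ are $\mathcal Z$-valued trees. We have
$$\psi(F,u^\sigma,u^{-\sigma})\le\chi_{3/4}(F,u^+,\sigma)+\chi_{3/4}(F,u^-,-\sigma).$$
Two applications of (5) thus give $\Phi_0\le0$.

*Finite sets of examples.* Fix the history before round $t$, and put $v(z)=\Phi_{t-1}-\Phi_t(z)$, where $z$ is the next example. Let $K(z,z')$ be $\Phi_t(z)$ with $1_{\{F(z')<1/2\}}$ added inside the brackets. Taking $z,z'$ as the roots of $\mathbf u^\pm$ shows that $\frac12[K(z,z')+K(z',z)]\le\Phi_{t-1}$. For independent $z,z'$ drawn from a finitely supported law $P$, Jensen's inequality and symmetry then give
$$\inf_{F\in\mathcal F}P[F(z')<1/2]+\mathbb E\,\Phi_t(z)\le\mathbb E\,K(z,z')\le\Phi_{t-1}.$$
On a finite set $S\subseteq\mathcal Z$ there are finitely many loss patterns. The finite minimax theorem therefore gives a finitely supported $Q$ on $\mathcal F$ with
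$$Q[F(z)<1/2]\le v(z)\qquad\text{for all }z\in S.$$
Call such a distribution *$S$-good*.

*All examples.* We claim that some finitely supported $Q$ satisfies
$$Q[F(z)\le0]\le v(z)+1/T\qquad\text{for all }z\in\mathcal Z.\tag{6}$$
Suppose not. For every finite $S$ and every $m$, we construct a tree of depth $m$ with an $S$-good distribution at each leaf. For $m=0$, take any $S$-good distribution. For $m>0$, first construct the subtree for $\sigma_1=-1$, using $S$. Choose as root a point $z$ at which the average of its leaf distributions violates (6). Then construct the subtree for $\sigma_1=+1$, using $S\cup\{z\}$.

Follow a uniform path and draw $F$ from its leaf. At each node $z$, the conditional mean of $\chi_{1/4}(F,z,\sigma_t)$ is at least
$$\tfrac12\big(v(z)+1/T\big)+\tfrac12\big(1-v(z)\big)-\tfrac12=\frac1{2T}.$$
By (5), $m/(2T)\le C_1\sqrt{Tm}$. This is false for large $m$, which proves the claim.

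*The strategy.* In each round, play a distribution satisfying (6), replacing each $F$ by an ensemble of which it is a positive multiple. Summing (6) gives
$$M_T\le\Phi_0-\Phi_T+1\le\inf_{F\in\mathcal F}\Big[\sum_t1_{\{F(z_t)<1\}}+2C_1\sqrt{n(F)T}\Big]+1.$$
Finally, take $F=f/\gamma$, for which $n(F)\le D(f,\gamma)$. □

## 4 Lower bounds for structural online learning

We now show that the sum of the offset complexities is also necessary, whatever the base classes are. Classes that share features may be redundant with one another, so we give each class its own feature.

Let $G_i\subseteq[-1,1]^{\mathcal X_i}$, for $i\in[q]$, be nonempty classes, and let $\boldsymbol\alpha\in\Delta_q$. An instance is $\tilde x=(u,(x_i,\varepsilon_i)_{i\le q})$, with $u\in[-1,1]$, $x_i\in\mathcal X_i$ and $\varepsilon_i\in\{-1,0,1\}$. Define the bias $h_0(\tilde x)=u$, the copies $\widetilde G_i=\{\tilde x\mapsto\varepsilon_ih(x_i):h\in G_i\}$, and the benchmark
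$$\mathcal B=\Big\{\tfrac12h_0+\tfrac12\sum_i\theta_i\tilde h_i:\ 0\le\theta_i\le\alpha_i,\ \tilde h_i\in\widetilde G_i\Big\}.$$
Any unused weight is placed on the zero function.

Copying preserves complexity:
$$\mathfrak E_n(\widetilde G_i,\lambda)=\mathfrak E_n(G_i,\lambda).\tag{7}$$
To see this, first note that $\Gamma_1\ge\Gamma_0$, by taking $s=a(x)$ for any $a$. By (2), $\Gamma_m\ge\Gamma_{m-1}$ for all $m$. Now use induction in (2) for the copy. A root with $\varepsilon_i=\pm1$ is an ordinary root after a change of signs. A root with $\varepsilon_i=0$ gives $\Gamma_{m-1}(\Lambda)+1-\cosh s\le\Gamma_m(\Lambda)$.

**Theorem 3.** *For each $\eta\in(0,1]$, there is $c=c(\eta)>0$ with the following property. Suppose that $n\le T$ and*
$$\sum_{i=1}^q\mathfrak E_n(G_i,\alpha_i/\gamma)>\eta.$$
*Then, for every strategy, there is a sequence on which*
$$M_T-\inf_{f\in\mathcal B}L_{c\gamma}(f)\ge c\sqrt{nT}.$$
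*This also holds for learners that predict arbitrary randomized labels after seeing the instance.*

*Proof.* Put $\lambda_i=\alpha_i/\gamma$ and $\mathcal F=\sum_i[0,\lambda_i]\widetilde G_i$.

*The complexities add up.* Choose trees $\mathbf x^i,\mathbf s^i$ of depth $n$, and functions $a_i^{\boldsymbol\xi}\in[0,\lambda_i]G_i$ for each path $\boldsymbol\xi$, such that the margins
$$m_{i,j}(\boldsymbol\xi)=\xi_j\big(a_i^{\boldsymbol\xi}(x^i_j(\boldsymbol\xi))-s^i_j(\boldsymbol\xi)\big)$$
satisfy $\sum_{i,j}\mathbb E\,\phi(m_{i,j})>\eta n$. Call $(i,j)$ *active* if $j\in[n]$ and $\mathbb E\,\phi(m_{i,j})>0$. Let $e_{i,j}$ be this expectation for active pairs, and zero otherwise.

Draw, independently and uniformly, a path $\boldsymbol\sigma\in\{\pm1\}^{2n}$, signs $\rho_{i,j}$, and delays $\kappa_i\in\{0,\dots,n-1\}$. Set $\xi_{i,j}=\rho_{i,j}\sigma_{j+\kappa_i}$. The paths $\boldsymbol\xi_i$ and the delays $\kappa_i$ are mutually independent and uniform.

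Build the instance $\tilde x_t$ and threshold $s_t$ as follows. For each $i$, put $j=t-\kappa_i$. If $(i,j)$ is active, the $i$th feature is $(x^i_j(\boldsymbol\xi_i),\rho_{i,j})$, and it contributes $\rho_{i,j}s^i_j(\boldsymbol\xi_i)$ to $s_t$. Otherwise, $\varepsilon_i=0$ and the contribution is zero. The coordinate $u$ is irrelevant to $\mathcal F$. For fixed $\rho$ and $\kappa$, this defines trees indexed by $\boldsymbol\sigma$.

Let $F\in\mathcal F$ be the sum of the copies of the functions $a_i^{\boldsymbol\xi_i}$. Then $\sigma_t(F(\tilde x_t)-s_t)$ is the sum of the active margins $m_{i,t-\kappa_i}(\boldsymbol\xi_i)$. By independence,
$$\mathbb E\,e^{-\sigma_t(F(\tilde x_t)-s_t)}=\prod_i\Big(1-\frac1n\sum_{t-n<j\le t}e_{i,j}\Big)\le e^{-p_t},\qquad p_t=\frac1n\sum_i\sum_{t-n<j\le t}e_{i,j}.$$
For $t\le n$, the numbers $p_t$ and $p_{t+n}$ are nonnegative and sum to more than $\eta$. Hence $\phi(p_t)+\phi(p_{t+n})\ge\phi(\eta)\ge\eta/2$. Summing over $t$ and fixing a best $(\rho,\kappa)$ gives
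$$\mathfrak E_{2n}(\mathcal F)\ge\eta/4.\tag{8}$$

*A deep tree is shattered.* Let $\delta=\eta/48$, $R=\log(16/\eta)$ and $d=\operatorname{fat}_\delta(\mathcal F)$. We show that $d\ge c_1n$ for some $c_1=c_1(\eta)\in(0,1]$, using the covering construction of [17]. We may assume $d\le2n$.

Fix any trees $\tilde{\mathbf x},\mathbf s$ of depth $2n$. Obtain $r_t(F)$ by clipping $F(\tilde x_t)-s_t$ to $[-R,R]$ and rounding to the nearest multiple of $2\delta$. It takes at most $J=J(\eta)$ values.

A predictor maintains a class $V$, initially $\mathcal F$. It partitions $V$ by $r_t$ and proposes a value whose part has the largest dimension. If the target's value differs from the proposal by at least $4\delta$, the predictor is told that value, outputs it, and restricts $V$ to its part. Otherwise, it outputs the proposal. By the splitting property, there are at most $d$ corrections.

Each list of correction times and values defines a real-valued tree. We thus obtain a set $\mathcal V$ of at most $\sum_{l\le d}\binom{2n}lJ^l$ trees that covers the clipped values within $3\delta$. Clipping lowers $\phi$ by at most $e^{-R}$. By (8) and Proposition 1(c),
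$$\frac\eta4\le e^{-R}+3\delta+\frac1n\log\sum_{l\le d}\binom{2n}lJ^l.$$
Since $e^{-R}+3\delta=\eta/8$, we get $d\ge1$ and $d\log(2enJ/d)\ge\eta n/8$. This implies $d\ge c_1n$.

*The regret is large.* Take a shattered tree of depth $d'=\lceil c_1n\rceil\le T$. Its thresholds lie in $[-1/\gamma,1/\gamma]$, so we may set the bias coordinate at each node to $-\gamma s_t$. The functions $\frac12h_0+\frac\gamma2F\in\mathcal B$ then realize every path with margin $\gamma\delta/2$ around zero.

As in [3], divide the rounds into $d'$ blocks of length at least $T/(2d')$. In each block, repeat the current node with independent uniform labels, then move according to a majority label. Every learner makes at least $T/2$ errors in expectation. Some $f\in\mathcal B$ fits all the block majorities with margin $\gamma\delta/2$. By Khintchine's inequality, its expected margin loss is at most $T/2-\frac14\sqrt{d'T}$. □

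The whole of $D$, including the cost of identifying families, is matched once there are families to choose among. Given $G_1,\dots,G_q$ and $\boldsymbol\alpha$, take $m\ge\max\{q,2\}$, and let $U$ be the class of coordinate functions on $[-1,1]^m$. Form $\mathcal B$ from $G_1,\dots,G_q$ and $q+1$ copies of $U$, with weights $\frac13(\boldsymbol\alpha,\boldsymbol\alpha,1)$. As families, take the $\widetilde G_i$, the singletons in the copies of $U$, $\{h_0\}$ and $\{0\}$, with uniform $w_k$.

**Corollary 2.** *For this decomposition, let $D^*=\min\{T,\sup_{f\in\mathcal B}D(f,\gamma)\}$. Let $\mathrm{Reg}^*_T(\gamma)$ be the minimax value of $M_T-\inf_{f\in\mathcal B}L_\gamma(f)$. Then*
$$\mathrm{Reg}^*_T(\gamma)\le C\sqrt{D^*T}\qquad\text{and}\qquad\mathrm{Reg}^*_T(c\gamma)\ge c\sqrt{D^*T}.$$

*Proof.* The upper bound follows from Theorem 2 and $M_T\le T$. For the lower bound, let $n=\max\{1,D^*-1\}$. Since $\Psi_1\ge1$ always, some $f\in\mathcal B$ has $\Psi_n(f,\gamma)>c_0$.

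There are at most $m^4$ families, and they share one value $\beta=\beta_{k,n}$. Since $U$ shatters $\lfloor\log_2m\rfloor$ points with values $\pm1$, Proposition 1(d) gives $\mathfrak R_n(U)\ge c'\beta$ for a universal $c'\in(0,1]$. Applying Proposition 1(a) at scale $\min\{\lambda,c'\beta/2\}$ yields
$$\beta\min\{\lambda,\beta\}\le C\,\mathfrak E_n(U,\lambda)\qquad(\lambda\ge0).$$

Combine this with (7) and Proposition 1(b). The members of $f$ from $\widetilde G_i$ and from the $i$th copy of $U$ contribute at most $C[\mathfrak E_n(G_i,\frac{\alpha_i}{3\gamma})+\mathfrak E_n(U,\frac{\alpha_i}{3\gamma})]$ to $\Psi_n$. The bias, the zero function and the member from the last copy contribute at most $C\,\mathfrak E_n(U,\frac1{3\gamma})$. The hypothesis of Theorem 3 therefore holds with a universal $\eta$, and $n\ge D^*/2$. □

## 5 Online-to-batch conversion

Suppose that the examples are drawn i.i.d. from $\mathcal D$. Assume that the hypotheses and the strategy are measurable, as is automatic for countable $\mathcal X$. Let $\bar\pi=\frac1T\sum_t\pi_t$.

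**Corollary 3.** *With probability at least $1-\delta$,*
$$\Pr_{\hat f\sim\bar\pi,\,(x,y)\sim\mathcal D}[y\hat f(x)\le0]\le\inf_{f,\gamma}\left\{\Pr_{\mathcal D}[yf(x)<\gamma]+C\sqrt{\frac{D(f,\gamma)}T}\right\}+\sqrt{\frac{2\log(2/\delta)}T}.$$

*Proof.* The infimum does not depend on the sample. Fix $(f,\gamma)$ attaining it within $T^{-1/2}$, an error that can be absorbed in $C$. By the Azuma–Hoeffding inequality, the left side exceeds $M_T/T$ by more than $\sqrt{\log(2/\delta)/(2T)}$ with probability at most $\delta/2$. The same bound holds for the excess of $L_\gamma(f)/T$ over its mean. Apply Theorem 2. □

## 6 Conclusion

The online complexity of an ensemble is governed by the sum of the exponential offset complexities of its members, at the scales $\alpha_i/\gamma$. The weighted average of sequential Rademacher complexities is the linear approximation to this sum. It is accurate for light members and can greatly overcharge heavy ones. For classes on separate features, the sum determines the minimax regret up to constants in the regret and the margin.

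Like Theorem 1, our upper bound asserts the existence of a strategy and makes no claim of computational efficiency. We have not optimized the constants.
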